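# Capacity Within a Constant Gap and the Cost of Mode Switching in Multiuser MIMO Wireless Powered Communication Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies a multiuser multiple-input multiple-output (MIMO) wireless powered communication network (WPCN) whose users cannot harvest energy while they transmit. The channels are fixed and known, harvesting is linear, and the batteries are unlimited and initially empty. We determine every weighted sum capacity, over all codes without feedback, to within a gap that depends only on the numbers of users and antennas. The same method gives the best rate with $s$ recharges per user, with a gap that also depends on $s$. The case $s=1$ is the asynchronous protocol of Lee, Kim, Lee, and Lee. At high signal-to-noise ratio (SNR), we expand its sum rate and the sum capacity in iterated logarithms, up to bounded terms. For channels in general position, if any one user can be removed without lowering the uplink rank, then every fixed $s$ leaves an unbounded gap to the sum capacity, and $\Theta(\log^{*}\mathrm{SNR})$ recharges are necessary and sufficient for a bounded gap.**

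***Index Terms*—Approximate capacity, half-duplex, multiple-input multiple-output (MIMO), wireless powered communication networks (WPCNs).**

## I. Introduction

In a wireless powered communication network (WPCN), a power beacon (PB) charges users that send data to a base station (BS). A half-duplex user is in either energy harvesting (EH) mode or information transmission (IT) mode, so it pays for energy with silence. A protocol decides who is silent, when, and how often.

### A. Related Works and Motivations

Ju and Zhang introduced the harvest-then-transmit protocol [2], and later allowed users to harvest during the uplink slots of other users [3]. For single-antenna time division with energy causality, Kang, Ho, and Sun [4] found the optimal durations through a Lambert-$W$ recursion. The synchronous MIMO protocol, in which all users stop harvesting together, was optimized in [5].

Lee *et al.* [1] gave each user its own EH duration. They maximized the sum rate for a prescribed order of these durations, and their simulations showed a gain that grows with the number of users. They also pointed to a tradeoff between synchronization complexity and capacity, without quantifying it.

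Each of these works optimizes one frame structure. This leaves open how far that structure is from capacity, and how much switching is needed to close the distance.

Capacity results are available for related models. These include remotely powered point-to-point links [6] and duty-cycle constraints [7]. The closest in spirit is the constant-gap result of Inan, Shaviv, and Özgür [8] for the scalar multiple access channel with exogenous energy arrivals and finite batteries. There, a user need not be silent to receive energy, and capacity stays near that of an average-power-constrained channel. Here the loss can be unbounded, and it depends on how well the users can substitute for one another at the BS.

### B. Contributions and Organization

We work in the physical model of [1]. Our results follow from one rule: *a user should harvest until its silence has cost about one nat per spatial dimension.* We prove that this rule is optimal to within a constant gap, with three consequences.

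1. Applied once to each user, it approximates the optimum of [1] for all channels and powers. Applied $s$ times to each user, in the best order, it approximates the optimum with $s$ recharges (Theorem 1 and Corollary 1).
2. Its fixed point approximates the Shannon capacity in every direction of the rate region, even when the modes may depend on the messages. For the sum capacity, the gap is bounded independently of the number of users (Theorem 2).
3. For fixed channels at high SNR, it yields the tradeoff between sum rate and switching, up to bounded terms. The tradeoff is a series of iterated logarithms with integer coefficients (Theorem 3 and Corollaries 2 and 3).

Section II describes the model. Section III gives the results that hold at every SNR, and Section IV gives the high-SNR laws. Section V compares the conventional protocols with capacity, and Section VI concludes.

Logarithms are natural, $\|\cdot\|$ is the spectral norm, and $(a)^+=\max\{a,0\}$. Vector inequalities are entrywise. We write $\mathbf x_{-\mathcal S}$ for $\mathbf x$ with the entries in $\mathcal S$ set to zero, and $\mathbf u_i$ for the $i$th unit vector.

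## II. System Model

The PB, the BS, and each of the $K$ users have $N_P$, $N_B$, and $N_U$ antennas, respectively. Put $N=\min\{N_B,KN_U\}$. User $i$ has downlink channel $\mathbf G_i\ne\mathbf 0$, uplink channel $\mathbf H_i\neq\mathbf 0$, and EH efficiency $\eta_i\in(0,1]$. The PB has peak power $P>0$ and average power $\theta P$, with $0<\theta\le1$.

As in [1], all channels are known, energy is harvested only from the PB, and the BS cancels the PB signal. The BS thus receives $\sum_i\mathbf H_i\mathbf b_i+\mathbf z$, where $\mathbf b_i$ is the signal of user $i$ and $\mathbf z\sim\mathcal{CN}(\mathbf 0,\mathbf I)$. Batteries are unlimited and start empty.

A *schedule* divides the frame $[0,1]$ into finitely many phases. Each phase fixes the users' modes, the PB covariance $\mathbf Q(t)$, and the user covariances $\mathbf S_i(t)$, with $\mathbf S_i(t)=\mathbf 0$ in EH mode. We require $\operatorname{tr}\mathbf Q(t)\le P$, $\int_0^1\operatorname{tr}\mathbf Q\le\theta P$, and
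$$\int_0^t\operatorname{tr}\mathbf S_i\le\eta_i\int_0^t\mathbf 1\{i\text{ is in EH mode}\}\operatorname{tr}(\mathbf G_i\mathbf Q\mathbf G_i^H)\quad\text{for all }i,t.\tag{1}$$

Fix nonnegative rate weights, and label the users so that $1=w_1\ge\dots\ge w_K\ge w_{K+1}=0$. Let $\alpha_k=w_k-w_{k+1}$. With Gaussian codebooks and successive cancellation, a schedule achieves the weighted sum rate
$$R=\int_0^1\sum_{k=1}^K\alpha_k\log\Big|\mathbf I+\sum_{j\le k}\mathbf H_j\mathbf S_j(t)\mathbf H_j^H\Big|\,dt.\tag{2}$$
The sum rate corresponds to $w_1=\dots=w_K=1$.

A *restart instant* is a time in $(0,1)$ at which some user passes from EH to IT. The *pattern* of a schedule is $\mathcal B=(\mathcal B_1,\dots,\mathcal B_m)$, where $\mathcal B_n$ is the set of users that restart at the $n$th such instant. We study three quantities.

- $R_s$ is the supremum of (2) when each user has at most $s$ EH intervals, or *recharges*. For the sum rate, $R_1$ is the optimum of [1, (P1)], further maximized over the user order.
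- $R_{1,m}$ is the supremum with one recharge per user and at most $m$ restart instants. Thus $R_{1,1}$ corresponds to the synchronous protocol [5], and $R_{1,K}=R_1$.
- $C$ is the Shannon weighted sum capacity. Each user maps its own independent message to a mode sequence and a codeword. The codeword must vanish in EH mode and obey energy causality. The PB sends a fixed sequence that meets both power constraints. There is no feedback, the BS is not told the modes, and the average error probability must tend to zero.

Coding phase by phase shows that $R_s\le C$.

From now on, the energy and power of user $i$ are measured in units of $P\eta_i\|\mathbf G_i\|^2$. Define
$$\mathbf A_i=P\eta_i\|\mathbf G_i\|^2\mathbf H_i\mathbf H_i^H,\qquad F(\mathbf x)=\sum_k\alpha_k\log\Big|\mathbf I+\sum_{j\le k}x_j\mathbf A_j\Big|.\tag{3}$$
The function $F$ is nonnegative, nondecreasing, and concave. Since $\sum_j\mathbf A_j$ has rank at most $N$,
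$$F(c\mathbf x)\le F(\mathbf x)+N\log c\qquad(c\ge1).\tag{4}$$
The proofs use two facts about the model.

**(M1)** With power vector $\mathbf p$, the instantaneous rate is at most $F(\mathbf p)$, because $\mathbf S_i\preceq(\operatorname{tr}\mathbf S_i)\mathbf I$. Isotropic inputs attain $F(\mathbf p/N_U)$.

**(M2)** The energy a user harvests is at most its time in EH mode, and at most $\theta$. A peak-power beam delivers power $1$ to any one chosen user. An isotropic peak-power signal delivers at least $1/N_P$ to all harvesting users.

Finally, define the SNR and its iterated logarithms by
$$\gamma=\Big\|\sum_i\mathbf A_i\Big\|,\qquad L_0=\gamma,\qquad L_{l+1}=\log(1+L_l).$$
The $L_l$ decrease to $L_\infty=0$, and $F\le NL_1$ on $[0,1]^K$. We put $\log^*\gamma=\min\{l:L_l\le1\}$.

## III. Approximately Optimal Solution for Half-Duplex WPCN

### A. Time Durations for a Given Pattern

For a target rate $\phi\ge0$, let
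$$T_i^\phi(\mathbf x)=\left(\frac1\theta+\frac{(\phi-F(\mathbf x_{-i}))^+}{N}\right)^{-1}.\tag{5}$$
While user $i$ is silent, the rate falls short of the target by about $\phi-F(\mathbf x_{-i})$. Over a time $T_i^\phi(\mathbf x)$, this shortfall totals at most $N$.

Given a pattern $\mathcal B$, start from $\mathbf x^0=\mathbf 0$ and set
$$x_i^n=\begin{cases}T_i^\phi(\mathbf x^{n-1}),&i\in\mathcal B_n,\\ x_i^{n-1},&\text{otherwise.}\end{cases}\tag{6}$$
The map $T^\phi$ is continuous, nondecreasing in $\mathbf x$, and nonincreasing in $\phi$. Hence the equation $F(\mathbf x^m)=\phi$ has exactly one solution, which lies in $[0,NL_1]$. We denote it by $\Phi(\mathcal B)$. It can be computed by one bisection.

***Theorem 1:*** The following hold for all channels, powers, and weights.

(a) Every schedule with pattern $\mathcal B$ has $R\le\Phi(\mathcal B)+N\log2$.

(b) Let $m\geq1$. Suppose that the sets $\mathcal B_n$ are all singletons, in which case put $\nu=1$, or that they are pairwise disjoint, in which case put $\nu=N_P$. Run (6) with $\phi=\Phi(\mathcal B)$, and charge the sets $\mathcal B_n$ in consecutive slots of lengths $x_i^n/m$, $i\in\mathcal B_n$. This achieves
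$$R\ge\Phi(\mathcal B)-N\log(e\,m\,\nu N_U).$$

***Corollary 1:*** Let $\Phi_s$ be the maximum of $\Phi(\mathcal B)$ over patterns of singletons in which each user occurs exactly $s$ times. Then
$$\Phi_s-N\log(e\,sKN_U)\le R_s\le\Phi_s+N\log 2.\tag{7}$$
For $s=1$ and a prescribed user order $\pi$, the same bounds hold with $\Phi(\{\pi_1\},\dots,\{\pi_K\})$ in place of $\Phi_1$.

*Proof:* See Appendix A for both statements.

Thus the joint optimization of beams, precoders, and durations in [1] reduces, within $N\log(2eKN_U)$ nats, to one scalar equation. We make no claim about the cost of maximizing over patterns.

### B. Capacity

Without a limit on switching, the recursion is replaced by its fixed point.

***Lemma 1:*** The system
$$\frac1{x_i}=\frac1\theta+\frac{F(\mathbf x)-F(\mathbf x_{-i})}{N},\qquad i=1,\dots,K,\tag{8}$$
has exactly one solution $\mathbf x^\star\in(0,\theta]^K$.

***Theorem 2:*** Let $K'=K$ for general weights, and $K'=\min\{K,4NN_P\}$ for the sum rate. For all channels and powers,
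$$F(\mathbf x^\star)-N\log(eK'N_U)\le\sup_sR_s\le C\le F(\mathbf x^\star)+(N+1)\log2.\tag{9}$$
Moreover, for every $s\ge1$, an explicit schedule with at most $s$ recharges per user achieves
$$R\ge F(\mathbf x^\star)-NL_{s+1}-N\log(8eK'N_U).\tag{10}$$

*Proof:* See Appendix B for both statements.

The schedules in Theorem 2 reverse the roles in time division multiple access. Users, or groups of users, take turns *harvesting* while the others transmit.

By (4), $T^\phi(c\mathbf x)\le(1+\log c)T^\phi(\mathbf x)$ for $c\ge 1$. Thus $T^\phi$ is a bounded standard interference function in the sense of Yates [9], and its iterates converge to a unique fixed point. Bisection on $\phi$ then gives $\mathbf x^\star$. In these terms, the protocol of [1] is one sweep of a power control iteration started at zero, and capacity corresponds to its limit.

*Remark 1:* A gap of $N\log K$ is unavoidable in general for a formula that uses the $\mathbf G_i$ only through their norms. Take the sum rate with $N_U=1$, $N_B=N_P=K$, $\eta_i=1$, orthonormal $\mathbf H_i$, and unit-norm $\mathbf G_i$. Let $\theta\to0$ with $\theta P=E$ fixed. Equal $\mathbf G_i$ give $R_1\to K\log(1+E)$, whereas orthogonal $\mathbf G_i$ give $C\le K\log(1+E/K)$. The difference tends to $N\log K$ as $E\to\infty$.

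## IV. Tradeoff Between Switching and Sum Rate

This section and the next concern the sum rate. The channels, efficiencies, and $\theta$ are fixed, and $P\to\infty$. The $O(1)$ terms may depend on these fixed quantities.

Let $U_i$ be the column space of $\mathbf H_i$. Put $U(\mathcal S)=\sum_{i\in\mathcal S}U_i$ and $r(\mathcal S)=\dim U(\mathcal S)$. For a bounded sequence, padded with zeros if it is finite, define
$$\Lambda(a_1,a_2,\dots)=\sum_{l\ge1}a_l\,(L_l-L_{l+1}).$$
Two integer sequences govern the answer.

- The *packing sequence* $\rho$ is the lexicographically largest sequence $(r(\mathcal D_1),r(\mathcal D_2),\dots)$ over pairwise disjoint sets of users $\mathcal D_l$.
- The *peeling sequence* is $\kappa_l=r(\mathcal E^\star_l)$, where $\mathcal E^\star_1$ contains all users and
$$\mathcal E^\star_{l+1}=\{i\in\mathcal E^\star_l:U_i\subseteq U(\mathcal E^\star_l\setminus\{i\})\}.$$
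Each step removes the users that the remaining ones cannot replace. We denote the eventual value of $\kappa_l$ by $\kappa_\infty$.

***Theorem 3:*** For arbitrary fixed nonzero channels,
$$C=\Lambda(\kappa)+O(1),\qquad R_{1,m}=\Lambda(\rho_1,\dots,\rho_m)+O(1)\quad(1\le m\le K).\tag{11}$$
In particular, $R_1=\Lambda(\rho)+O(1)$. Furthermore, every schedule with at most $m$ restart instants satisfies
$$R\le\Lambda(\kappa_1,\dots,\kappa_m)+O(1),\tag{12}$$
uniformly in the schedule and in $m$.

*Proof:* See Appendix C.

For $N_U=1$, $\rho$ is the rank partition, introduced by Dias da Silva [10], of the matroid of uplink channel vectors; see also [11].

Suppose the users contain $m$ disjoint sets that each have the rank $r$ of the whole network. Then (11) and (12) both read $r(L_1-L_{m+1})+O(1)$. In this case the protocol of [1] is optimal, up to a bounded term, among *all* schedules with $m$ restart instants. Each added instant applies one more logarithm to the loss, for as long as fresh sets of full rank remain.

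***Corollary 2:*** Suppose $\kappa_\infty>0$. Any family of schedules whose gap to $C$ stays bounded has at least $\log^*\gamma-O(1)$ restart instants. Hence some user recharges at least $(\log^*\gamma)/K-O(1)$ times. Conversely, $\log^*\gamma$ recharges per user suffice.

*Proof:* By (11) and (12), $C-R\ge\kappa_\infty L_{m+1}-O(1)$. If $L_{m+1}$ is bounded, a bounded number of further logarithms brings it below $1$. For sufficiency, take $s=\log^*\gamma$ in (10) and apply (9). ∎

## V. Conventional WPCN

Call the channels *in general position* if $r(\mathcal S)=\min\{N_B,|\mathcal S|N_U\}$ for every $\mathcal S$. This holds almost surely under independent Rayleigh fading.

***Corollary 3:*** Let the channels be in general position, and put $q=\lceil N_B/N_U\rceil$.

(a) If $K\le q$, then both $C$ and $R_{1,1}$ equal $N(L_1-L_2)+O(1)$.

(b) If $K>q$, then $\kappa_\infty=N_B$ and $C=N_BL_1+O(1)$. For each fixed $s$, write $sK=aq+b$ with $0\le b<q$. Then
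$$C-R_s=(N_B-bN_U)L_{a+1}+bN_UL_{a+2}+O(1),\tag{13}$$
which tends to infinity. Here the $O(1)$ term may also depend on $s$.

*Proof:* See Appendix D.

In case (b), the loss depends on $s$ and $K$ only through $sK$. An extra recharge of one user is therefore worth as much as an extra user, up to a bounded term. Table I gives two examples.

**TABLE I. Gap to the sum capacity, up to $O(1)$, in general position**

| Network | Synchronous [5] | Asynchronous [1] | Two recharges |
|---|---|---|---|
| $K=6$, $N_B=N_U=2$ | $2L_2$ | $2L_7$ | $2L_{13}$ |
| $K=9$, $N_B=8$, $N_U=1$ | $8L_2$ | $7L_2+L_3$ | $6L_3+2L_4$ |

The first network is one of those simulated in [1]. Every user fills the receive space, and asynchrony leaves only a sevenfold logarithm. The second network has single-antenna users and a larger BS array. There, asynchrony removes only one eighth of the leading loss, while a second recharge removes all of it.

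Outside general position, higher iterated logarithms also occur in the capacity itself. For $N_B=2$ and two users with channel ranks $2$ and $1$, we have $\kappa=(2,1,0,\dots)$, so $C=2L_1-L_2-L_3+O(1)$.

## VI. Conclusion

One recursion describes the asynchronous protocol, its extensions with repeated recharging, and the capacity of the half-duplex MIMO WPCN, each within a gap independent of the channels and powers. It also determines the unbounded terms in the sum rate tradeoff with switching.

The exact capacity and the bounded terms in (11) remain undetermined. Since iterated logarithms grow slowly, those terms matter at moderate SNR, where numerical optimization as in [1] is still needed for fine comparisons.

## Appendix A: Proof of Theorem 1 and Corollary 1

The iterates (6) are nondecreasing in $n$. Indeed, $\mathbf x^0\le T^\phi(\mathbf x^0)$, and if $\mathbf x^{n-1}\le T^\phi(\mathbf x^{n-1})$, then
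$$\mathbf x^{n-1}\le\mathbf x^n\le T^\phi(\mathbf x^{n-1})\le T^\phi(\mathbf x^n).$$

Both converses rest on the next lemma. It shows that exceeding the energy (5) by a factor $c$ gains only logarithmically in $c$, while the cost is linear in $c$.

***Lemma 2:*** Let $\mathbf 0\le\mathbf y\le\mathbf v$, $F(\mathbf v)=\phi$, $0<p\le\theta$, and $c=p/T_i^\phi(\mathbf y)\ge1$. Then
$$pF\Big(\frac{c\,\mathbf y_{-i}}p\Big)+(1-p)F\Big(\frac{c\,\mathbf v}{1-p}\Big)\le\phi+N\log2,\tag{14}$$
where the second term is zero if $p=1$.

*Proof:* Let $h$ be the binary entropy function. By (4), the left side is at most
$$\phi-p\big(\phi-F(\mathbf y_{-i})\big)+N\log c+Nh(p).$$
Since $F(\mathbf y_{-i})\le\phi$, (5) gives
$$p\big(\phi-F(\mathbf y_{-i})\big)=N(c-p/\theta)\ge N(c-1)\ge N\log c.$$
The result follows from $h(p)\le\log2$. ∎

*Part (a).* Set $\phi=\Phi(\mathcal B)$. If $m=0$, no user can transmit and the claim is trivial. Otherwise, let $\sigma_1<\dots<\sigma_m$ be the restart instants, and put $\sigma_{m+1}=1$.

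Let $\epsilon_j^n$ be the total energy harvested by user $j$ up to its last restart at or before $\sigma_n$. It is zero if there is no such restart, and $\boldsymbol\epsilon^0=\mathbf 0$. Energy harvested later cannot be spent before the user's next restart. Hence user $j$ spends at most $\epsilon_j^n$ during $[0,\sigma_{n+1}]$.

Let $c$ be the largest ratio $\epsilon_i^n/x_i^n$ over $n$ and $i\in\mathcal B_n$. Both sequences change only at such pairs, so $\boldsymbol\epsilon^n\le c\,\mathbf x^n$ for all $n$. If $c\le1$, then (M1) and Jensen's inequality give $R\le F(\mathbf x^m)=\phi$.

Suppose that $c>1$ is attained at $(n,i)$, and put $p=\epsilon_i^n$. By (M2), $p\le\theta$, and user $i$ is silent on some set $\mathcal T\subseteq[0,\sigma_n]$ of measure $p$. The mean power vector is at most $c\,\mathbf x^{n-1}_{-i}/p$ on $\mathcal T$, and at most $c\,\mathbf x^m/(1-p)$ on its complement. Apply Jensen's inequality on each of these two sets. Lemma 2, with $\mathbf y=\mathbf x^{n-1}$ and $\mathbf v=\mathbf x^m$, gives the claim.

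*Part (b).* We describe a construction that is used again later. Let $\mathbf y^0=\mathbf 0$, and obtain $\mathbf y^n$ from $\mathbf y^{n-1}$ by setting the entries in $\mathcal B_n$ to a common value $t_n\in(0,\theta]$.

Starting at time zero, allot consecutive slots of lengths $t_n/m$. Their total length is at most $\theta$. In slot $n$, the users in $\mathcal B_n$ harvest, and the PB sends at peak power, using a beam ($\nu=1$) or an isotropic signal ($\nu=N_P$). The PB is off after the last slot.

After slot $n$, each user in $\mathcal B_n$ transmits isotropically with power $t_n/(m\nu)$ until its next slot or the end of the frame. By (M2), this satisfies (1). Before its first slot, a user stays in EH mode. By (M1) and (4),
$$R\ge\sum_{n=1}^m\frac{t_n}mF(\mathbf y^{n-1}_{-\mathcal B_n})+\Big(1-\sum_{n=1}^m\frac{t_n}m\Big)F(\mathbf y^m)-N\log(m\nu N_U).\tag{15}$$

Under either hypothesis of (b), $\mathbf x^{n-1}_{-\mathcal B_n}=\mathbf x^{n-1}_{-i}$ for every $i\in\mathcal B_n$. We may therefore take $\mathbf y^n=\mathbf x^n$. Then $F(\mathbf y^m)=\phi$, and (5) gives $t_n(\phi-F(\mathbf y^{n-1}_{-\mathcal B_n}))\le N$. Substitution in (15) proves (b).

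*Corollary 1.* The iterates are nondecreasing and $T^\phi$ is monotone. Therefore, splitting a set into consecutive singletons, or inserting a step, cannot decrease the final vector for any $\phi$. Neither operation can decrease $\Phi$.

These operations turn the pattern of any schedule with at most $s$ recharges per user into one of the patterns defining $\Phi_s$. For $s=1$, they can be chosen to respect a prescribed order. Parts (a) and (b) now give (7). ∎

## Appendix B: Proof of Lemma 1 and Theorem 2

*Lemma 1.* The map $\mathbf x\mapsto T^{F(\mathbf x)}(\mathbf x)$ is continuous from $[0,\theta]^K$ to $(0,\theta]^K$. Brouwer's theorem gives a solution.

Let $\mathbf x$ and $\mathbf y$ be solutions with $F(\mathbf x)\ge F(\mathbf y)$. Suppose that $c=\max_jx_j/y_j>1$ is attained at $i$. By (4) and (8), $1/x_i\ge1/y_i-\log c$. Hence $c-1\le x_i\log c\le\log c$, which is impossible. Thus $\mathbf x\le\mathbf y$, and so $F(\mathbf x)=F(\mathbf y)$. Exchanging the roles of the two solutions gives $\mathbf x=\mathbf y$.

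*Converse.* Consider a code, and let $J$ be a uniform time index independent of the messages. Write $\mathbf b_j$ for the inputs at time $J$, and put $\mathbf r_k=\sum_{j\le k}\mathbf H_j\mathbf b_j+\mathbf z$. Apply Fano's inequality to the first $k$ users, given the other messages. Summing with weights $\alpha_k$ bounds the weighted rate by
$$\sum_k\alpha_kI(\mathbf b_1,\dots,\mathbf b_k;\mathbf r_k\mid J)+o(1).$$

Let $\epsilon_j$ be the mean power of user $j$. By (M2), it is at most $\theta$, and at most the probability that user $j$ is in EH mode at time $J$. Let $c=\max_j\epsilon_j/x_j^\star$ be attained at $i$. The inputs are independent given $J$. If $c\le1$, the Gaussian entropy bound and Jensen's inequality bound the displayed sum by $F(\mathbf x^\star)$.

Otherwise, put $p=\epsilon_i$. Thin the event that user $i$ is in EH mode with an independent coin, to obtain a binary variable $V$ with $\Pr(V=1)=p$ and $\mathbf b_i=\mathbf 0$ on $\{V=1\}$. Conditioning on modes is a familiar device for half-duplex relays [12]. Here we need it for only one user.

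Conditioning on $V$ costs at most $H(V)\le\log2$ in each mutual information. The inputs remain independent given $(J,V)$, since $V$ depends only on $J$, message $i$, and the coin. The displayed sum is therefore at most
$$\log2+\mathbb E\,F(\mathbf p(J,V)),$$
where $\mathbf p(J,V)$ is the conditional mean power vector.

The mean of this vector is at most $c\,\mathbf x^\star_{-i}/p$ given $V=1$, and at most $c\,\mathbf x^\star/(1-p)$ given $V=0$. Jensen's inequality and Lemma 2, with $\mathbf y=\mathbf v=\mathbf x^\star$, prove the upper bound in (9).

*Grouping.* Write $\mathbf x=\mathbf x^\star$ and $x_{\mathcal S}=\max_{i\in\mathcal S}x_i$. We partition the users into $g$ groups such that every group $\mathcal S$ satisfies
$$x_{\mathcal S}\big(F(\mathbf x)-F(\mathbf x_{-\mathcal S})\big)\le N.\tag{16}$$
Singletons satisfy (16) by (8). This gives $g=K$, with beams ($\nu=1$).

For the sum rate there is a second choice. Let $\mathbf M=\mathbf I+\sum_ix_i\mathbf A_i$, and give user $i$ the mass $\operatorname{tr}(\mathbf M^{-1}x_i\mathbf A_i)$. The total mass is $\operatorname{tr}(\mathbf I-\mathbf M^{-1})<N$.

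Starting from singletons, merge two groups whenever their combined mass is at most $1/2$. At the end, at most one group has mass at most $1/4$, so $g\le4N$. For a merged group, the matrix $\mathbf X=\mathbf M^{-1/2}(\sum_{i\in\mathcal S}x_i\mathbf A_i)\mathbf M^{-1/2}$ has trace at most $1/2$. Hence
$$F(\mathbf x)-F(\mathbf x_{-\mathcal S})=-\log|\mathbf I-\mathbf X|\le-\log(1-\operatorname{tr}\mathbf X)\le\log2,$$
and (16) holds. This choice uses $\nu=N_P$. Taking the better available choice, we may assume that $g\nu\le K'$.

*Lower bound in (9).* In a unit period, give the groups disjoint EH slots of lengths $x_{\mathcal S}/g$, and turn the PB on only in these slots. Outside its slot, user $i$ transmits isotropically with power $x_i/(g\nu)$, using the energy from the preceding period.

Compress many periods into the frame, and omit the transmissions of the first period. In the limit,
$$\sup_sR_s\ge F(\mathbf x)-\frac1g\sum_{\mathcal S}x_{\mathcal S}\big(F(\mathbf x)-F(\mathbf x_{-\mathcal S})\big)-N\log(g\nu N_U).\tag{17}$$
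This inequality holds for any $\mathbf x\in(0,\theta]^K$. For $\mathbf x^\star$, (16) gives the lower bound in (9).

*Proof of (10).* Put $\ell_0=L_1$, and for $n=1,\dots,s$ define
$$\beta_n=\frac{2^{n-s}}{1+\ell_{n-1}},\qquad\ell_n=\log\frac1{\beta_n}.$$
Run $s$ consecutive rounds from time zero. In round $n$, the groups harvest one after another, in slots of lengths $\beta_nx_{\mathcal S}/(2g)$. Since $\sum_n\beta_n\le2$, the PB is on for a total time of at most $\theta$.

After its slot in round $n$, user $i$ raises its transmit power by $\beta_nx_i/(2g\nu)$. The energy from that slot sustains this increase for the rest of the frame, so (1) holds.

Set aside the common loss $N\log(2g\nu N_U)$. During the slot of $\mathcal S$ in round $n$, the rate then falls short of $F(\mathbf x)$ by at most $N/x_{\mathcal S}+N\ell_{n-1}$. For $n\ge2$, this follows from (4) and (16), because the rate is at least $F(\beta_{n-1}\mathbf x_{-\mathcal S})$. For $n=1$, it follows from $F(\mathbf x)\le N\ell_0$. The total loss in the slots is thus at most
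$$\frac N2\sum_{n=1}^s\beta_n(1+\ell_{n-1})\le N.$$
After the last round, the shortfall is at most $N\ell_s$.

We claim that $\ell_n\le L_{n+1}+s-n+2$. This holds for $n=0$. If it holds for $n-1$, then with $j=s-n$,
$$\ell_n\le j\log2+\log(L_n+j+4)\le L_{n+1}+j\log2+\log(j+4)\le L_{n+1}+j+2.$$
For $n=s$, the middle bound gives $\ell_s\le L_{s+1}+\log4$. Adding the three losses proves (10). ∎

## Appendix C: Proof of Theorem 3

Assume that $\gamma\ge1$. A *level vector* is an element $\mathbf k\in\{0,1,2,\dots,\infty\}^K$. Define $\mathcal E_l(\mathbf k)=\{i:k_i\ge l\}$ and
$$y_i(\mathbf k)=\begin{cases}0,&k_i=0,\\ \theta/(1+L_{k_i}),&k_i\ge1.\end{cases}$$

***Lemma 3:*** Uniformly in $\mathbf k$,
$$F(\mathbf y(\mathbf k))=\sum_{l\ge1}r(\mathcal E_l(\mathbf k))(L_l-L_{l+1})+O(1).\tag{18}$$

*Proof:* Write $\mathbf A_i=\gamma\tilde{\mathbf H}_i\tilde{\mathbf H}_i^H$, where $\tilde{\mathbf H}_i$ is a multiple of $\mathbf H_i$ that does not depend on $P$. By the Cauchy–Binet formula, $e^{F(\mathbf y)}$ is a sum over the linearly independent sets $\mathcal J$ of columns of these matrices, including the empty set. Each term is a fixed positive Gram determinant, multiplied by one factor $\gamma y_i$ for each column of user $i$ in $\mathcal J$.

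For $k_i\ge1$, we have
$$\log(\gamma y_i)=L_1-L_{k_i+1}+O(1)=\sum_{l\le k_i}(L_l-L_{l+1})+O(1).$$
Consequently,
$$F(\mathbf y)=\max_{\mathcal J}\sum_ln_l(\mathcal J)(L_l-L_{l+1})+O(1),$$
where $n_l(\mathcal J)$ counts the columns in $\mathcal J$ that belong to users in $\mathcal E_l(\mathbf k)$. Always $n_l\le r(\mathcal E_l(\mathbf k))$. The sets $\mathcal E_l(\mathbf k)$ form a finite chain, so extending bases along this chain gives equality for all $l$ at once. ∎

For a pattern $\mathcal B$, define levels by $\mathbf k^0=\mathbf 0$ and
$$k_i^n=\min\{l\ge1:U_i\not\subseteq U(\mathcal E_l(\mathbf k^{n-1})\setminus\{i\})\}\qquad(i\in\mathcal B_n),\tag{19}$$
leaving the other entries unchanged. Since $U_i\neq\{\mathbf 0\}$, induction gives $k_i^n\le n$.

***Lemma 4:*** Uniformly over patterns of all lengths, every schedule with pattern $\mathcal B$ satisfies
$$R\le\sum_{l\geq1}r(\mathcal E_l(\mathbf k^m))(L_l-L_{l+1})+O(1).$$

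*Proof:* Put $\Delta_i(\mathbf x)=F(\mathbf x_{-i}+\mathbf u_i)-F(\mathbf x_{-i})\ge0$. This function is nonincreasing in $\mathbf x$, since it equals
$$\log\Big|\mathbf I+\mathbf A_i^{1/2}\Big(\mathbf I+\sum_{j\ne i}x_j\mathbf A_j\Big)^{-1}\mathbf A_i^{1/2}\Big|.$$
Also, (4) gives $\Delta_i(\mathbf x)\le\Delta_i(c\mathbf x)+N\log c$ for $c\ge1$.

Write $\mathbf y^n=\mathbf y(\mathbf k^n)$. Let $i\in\mathcal B_n$ and $l=k_i^n$. Apply (18) to $\mathbf k^{n-1}$ twice, with its $i$th entry set to $\infty$ and to $0$. By (19),
$$\Delta_i(\mathbf y^{n-1})\ge L_l-L_{l+1}-O(1)\ge L_l/2-O(1).$$
Hence there is a constant $c_0$, independent of $P$, $n$, and the pattern, such that
$$1/y_i^n\le c_0\big(1+\Delta_i(\mathbf y^{n-1})/N\big).\tag{20}$$

Now run (6) with $\phi=\Phi(\mathcal B)$, and put $t=x_i^n\le1$. The iterates are nondecreasing, so (4) gives
$$\phi=F(\mathbf x^m)\ge F(\mathbf x^{n-1}_{-i}+t\mathbf u_i)\ge F(\mathbf x_{-i}^{n-1})+\Delta_i(\mathbf x^{n-1})-N\log(1/t).$$
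Substituting in (5) and using $\log(1/t)\le1/t$, we obtain
$$1+\Delta_i(\mathbf x^{n-1})/N\le2/t.\tag{21}$$

Choose $c\ge1$ with $c_0(2+\log c)\le c$. If $\mathbf x^{n-1}\le c\,\mathbf y^{n-1}$, then $\Delta_i(\mathbf y^{n-1})\le\Delta_i(\mathbf x^{n-1})+N\log c$. By (20) and (21),
$$1/y_i^n\le c_0(2+\log c)/t\le c/t.$$
Thus $\mathbf x^n\le c\,\mathbf y^n$ for all $n$, by induction. It follows that $\Phi(\mathcal B)\le F(\mathbf y^m)+N\log c$. Theorem 1(a) and Lemma 3 complete the proof. ∎

*Proof of (12).* Let $k_i^\star=\sup\{l:i\in\mathcal E_l^\star\}$, so that $\mathcal E_l(\mathbf k^\star)=\mathcal E^\star_l$. If $l=k_i^\star$ is finite, then $U_i\not\subseteq U(\mathcal E_l^\star\setminus\{i\})$. Hence (19) gives $\mathbf k^n\le\mathbf k^\star$ by induction.

Therefore $\mathcal E_l(\mathbf k^m)\subseteq\mathcal E_l^\star$, and this set is empty for $l>m$. Lemma 4 yields (12).

*Capacity.* By (9) and (12),
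$$C\le\sup_sR_s+O(1)\le\Lambda(\kappa)+O(1).$$
For the reverse inequality, take $\mathbf y=\mathbf y(\mathbf k^\star)$. Lemma 3 gives $F(\mathbf y)=\Lambda(\kappa)+O(1)$. Removing user $i$ can change $r(\mathcal E_l^\star)$ only for $l=k_i^\star$. Thus
$$F(\mathbf y)-F(\mathbf y_{-i})\le NL_{k_i^\star}+O(1),$$
and so $y_i(F(\mathbf y)-F(\mathbf y_{-i}))=O(1)$. Applying (17) to $\mathbf y$, with singleton groups, gives $C\ge\Lambda(\kappa)-O(1)$.

*One recharge.* For any pattern, let $\mathcal D_l$ be the set of users that receive level exactly $l$ at some step of (19). If user $i$ receives a higher level, then $U_i$ lies in the span of users that already have level at least $l$. By induction on the steps, every user with level at least $l$ has $U_i\subseteq U(\mathcal D_l)$. Lemma 4 therefore gives
$$R\le\Lambda\big(r(\mathcal D_1),\dots,r(\mathcal D_m)\big)+O(1).\tag{22}$$

Up to $O(1)$, $\Lambda$ respects the lexicographic order on sequences with entries in $\{0,\dots,N\}$. Indeed, if two sequences first differ at $l$, the value of the larger minus that of the smaller is at least $L_l-(N+1)L_{l+1}$, which is bounded below.

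With one recharge per user, the sets $\mathcal D_l$ are disjoint. Hence (22) gives $R_{1,m}\le\Lambda(\rho_1,\dots,\rho_m)+O(1)$.

Conversely, take disjoint sets $\mathcal D_l$ that attain $\rho$. Use (15) with $\mathcal B_n=\mathcal D_n$, $\nu=N_P$, and $t_n=\theta/(1+L_n)$. Empty sets are harmless in that construction. By Lemma 3,
$$F(\mathbf y^n)\ge\Lambda(\rho_1,\dots,\rho_n)-O(1).$$
In slot $n$, the shortfall from $\Lambda(\rho_1,\dots,\rho_m)$ is thus at most $NL_n+O(1)$. Since $t_nL_n\le1$, the total loss is $O(1)$. This proves (11). ∎

## Appendix D: Proof of Corollary 3

If $K\le q$, removing any user lowers the rank. Then $\kappa=(N,0,\dots)$ and $\rho_1=N$, which gives (a). If $K>q$, no user is ever peeled. Then $\kappa_l=N_B$ for all $l$, and $C=N_BL_1+O(1)$.

With at most $s$ recharges per user, the sets in (22) satisfy $\sum_l|\mathcal D_l|\le sK$. A set of rank $N_B$ has at least $q$ members. Hence the rank sequence is lexicographically at most
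$$\xi=(\underbrace{N_B,\dots,N_B}_{a},\,bN_U,\,0,\dots),$$
and $R_s\le\Lambda(\xi)+O(1)$.

For achievability, list the users cyclically $s$ times. Give the $n$th entry the level $l=\lceil n/q\rceil$, and use (15) with $t_n=\theta/(1+L_l)$.

If $l\ge2$, the preceding $q$ entries are distinct users other than the current one, because $K>q$. They have levels at least $l-1$, and together they have rank $N_B$. By Lemma 3, the rate in slot $n$ is at least $N_B(L_1-L_l)-O(1)$. This bound is trivial for $l=1$. Since $\Lambda(\xi)\le N_BL_1$, each slot loses only $O(1)$ relative to $\Lambda(\xi)$.

After the last slot, the last $q$ entries have levels at least $a$, and the last $b$ have level $a+1$. The remaining rate is thus at least $\Lambda(\xi)-O(1)$. Hence
$$R_s=N_B(L_1-L_{a+1})+bN_U(L_{a+1}-L_{a+2})+O(1),$$
which is (13). The gap diverges because $bN_U\le(q-1)N_U<N_B$. ∎

## References

[1] H. Lee, H. Kim, K.-J. Lee, and I. Lee, "Asynchronous designs for multiuser MIMO wireless powered communication networks," *IEEE Syst. J.*, 2019, doi: 10.1109/JSYST.2018.2827077.

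[2] H. Ju and R. Zhang, "Throughput maximization in wireless powered communication networks," *IEEE Trans. Wireless Commun.*, vol. 13, no. 1, pp. 418–428, 2014.

[3] H. Ju and R. Zhang, "Optimal resource allocation in full-duplex wireless-powered communication network," *IEEE Trans. Commun.*, vol. 62, no. 10, pp. 3528–3540, 2014.

[4] X. Kang, C. K. Ho, and S. Sun, "Full-duplex wireless-powered communication network with energy causality," *IEEE Trans. Wireless Commun.*, vol. 14, no. 10, pp. 5539–5551, 2015.

[5] H. Lee, K.-J. Lee, H.-B. Kong, and I. Lee, "Sum-rate maximization for multiuser MIMO wireless powered communication networks," *IEEE Trans. Veh. Technol.*, vol. 65, no. 11, pp. 9420–9424, 2016.

[6] D. Shaviv, A. Özgür, and H. H. Permuter, "Capacity of remotely powered communication," *IEEE Trans. Inf. Theory*, vol. 63, no. 3, 2017.

[7] L. Zhang, H. Li, and D. Guo, "Capacity of Gaussian channels with duty cycle and power constraints," arXiv:1209.4687, 2012.

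[8] H. A. Inan, D. Shaviv, and A. Özgür, "Capacity of the energy harvesting Gaussian MAC," arXiv:1608.05793, 2016.

[9] R. D. Yates, "A framework for uplink power control in cellular radio systems," *IEEE J. Sel. Areas Commun.*, vol. 13, no. 7, pp. 1341–1347, 1995.

[10] J. A. Dias da Silva, "On the μ-colorings of a matroid," *Linear Multilinear Algebra*, vol. 27, pp. 25–32, 1990.

[11] A. Berget, "Two results on the rank partition of a matroid," *Port. Math.*, vol. 68, no. 4, pp. 411–423, 2011.

[12] G. Kramer, "Models and theory for relay channels with receive constraints," in *Proc. 42nd Allerton Conf. Commun., Control, Comput.*, 2004.
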